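# Non-Stationary Delayed Bandits with Unvalidated Intermediate Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermediate observations let a bandit algorithm follow an environment that changes faster than its rewards arrive. Existing guarantees of this kind assume that the reward depends on the action only through the observation, and always in the same way. We remove this assumption. Given $N$ candidate proxy metrics, none of which has to predict the reward, our algorithm competes with the one that ranks the actions best. A delay $D$ then costs an additive $\tilde O(D\log N)$, however often the environment changes. If all candidates are misleading, the algorithm keeps the optimal rate for learning without them. It needs no knowledge of the number of changes or the quality of the proxies, and our lower bound matches its regret in every parameter up to logarithmic factors. The same delay cost suffices to choose among $N$ arbitrary signal-based algorithms. Their regret is then multiplied by the number of actions, which we show is unavoidable.

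## 1. Introduction

A recommender system is judged by outcomes such as purchases and retention. These are observed long after the recommendation, and tastes move in the meantime. In a stationary stochastic bandit, a delay $D$ only adds a term to the regret (Joulani et al., 2013). If the best action changes about $L$ times, the delay is paid after each change. Once $LD$ reaches the horizon $T$, no learner can guarantee sublinear regret from the rewards alone.

Building on Mann et al. (2019), Vernade, György and Mann (2020) showed that immediate signals offer a way out. In their non-stationary delayed (NSD) bandit, each of $K$ actions produces one of $S$ signals. The law of the signal changes $\Gamma$ times, while the law of the reward given the signal is fixed. With $\Gamma$ known, they obtain regret $\tilde O(T^{2/3}(\Gamma KS)^{1/3}+\sqrt{ST}+SD)$, in which the delay no longer multiplies the number of changes. Esposito et al. (2023) studied the same factorization for static regret. They found that signals do not help in the worst case if the map from signals to rewards is adversarial.

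The factorization is a stationary form of the surrogacy criterion of Prentice (1989), and it rarely holds exactly. In the experiments of Vernade et al., their algorithm survives some violations and diverges under others. A practitioner typically has a long list of candidate metrics, such as weighted combinations of clicks and viewing times, with no guarantee for any of them. Checking them requires the very rewards that are late. Even with full information, generic methods for choosing among $N$ candidates under delay pay $\sqrt{DT\log N}$ (Weinberger and Ordentlich, 2002).

We show that delay and non-stationarity can be separated without surrogacy. Suppose that one of $N$ proxies understates the gaps between actions by at most a factor $C$, apart from a total error $E$. We prove that the minimax regret is, up to logarithmic factors,
$$
\min\Big\{T,\ \sqrt{KLT}+\min\big\{LD,\ C\sqrt{KLT}+E+D\log N\big\}\Big\}. \tag{1}
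$$
One algorithm attains (1) without knowing $L$, $C$ or $E$. We then let the signals relate to the rewards in any way at all. If one of $N$ given algorithms has regret $V$ even when it is interrupted, then (1) holds with $KV$ in place of $C\sqrt{KLT}+E$, and this is again optimal. In both cases the delay is paid for each bit needed to describe a good use of the signals.

The main tool is an *audit*. It uses delayed rewards to estimate the dynamic regret of many strategies at once, within a polylogarithmic factor and an additive $\tilde O(\sqrt{KLT})$. Its own cost is $\tilde O(\sqrt{KT}+D)$, which does not grow with the number of changes.

Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the upper and lower bounds, whose proofs are in the appendices. Sections 5 and 6 cover further related work and open questions.

## 2. Setting

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Throughout, $2\le K\le T$, $1\le D\le T$ and $\lambda=\lceil12\log_2T\rceil$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides powers of $\lambda$.

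A *run* of a sequence is a maximal interval on which it is constant. Given a prior $\pi$ on a finite set, the *description length* of a sequence $\mathbf x=(x_1,\dots,x_T)$ in that set is
$$
\Lambda_\pi(\mathbf x)=\sum_{\text{runs of }\mathbf x}\log\frac{8}{\pi(\text{value on the run})}.
$$
A constant sequence under the uniform prior on $N$ elements has description length $\log(8N)$.

**Learning scenario.** Signals take values in an arbitrary measurable space $\mathcal S$. A problem is a sequence of laws $\nu_t(a)$ on $\mathcal S\times[0,1]$, fixed in advance. In round $t$:

- the learner picks $A_t\in[K]$, and a fresh pair $(S_t,R_t)\sim\nu_t(A_t)$ is drawn;
- the signal $S_t$ is observed at once;
- the reward $R_t$ is observed at the end of round $t+D$.

The learner knows $K$, $T$ and $D$. We assume no relation between $S_t$ and $R_t$.

**Non-stationarity and dynamic regret.** Let $\rho_t(a)$ be the mean reward under $\nu_t(a)$. Fix a sequence of optimal actions $a_t^*$ and let $L$ be its number of runs. A problem with $\Gamma$ changes admits $L\le\Gamma+1$, but $L$ can be small even if the laws change in every round. The gaps and the regret are
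$$
\Delta_t(a)=\rho_t(a_t^*)-\rho_t(a),\qquad \mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_t(A_t).
$$

**Proxies.** A proxy is a measurable function $f:[K]\times\mathcal S\to[0,1]$. Let $\rho^f_t(a)$ be the mean of $f(a,S_t)$ under $\nu_t(a)$. For a sequence of proxies $\mathbf f$ and $C>0$, define the *misalignment*
$$
\mathcal E(\mathbf f,C)=\sum_{t=1}^T\max_{a}\Big\{\Delta_t(a)-C\big(\rho^{f_t}_t(a^*_t)-\rho^{f_t}_t(a)\big)\Big\}.
$$
Taking $a=a_t^*$ shows that each term is nonnegative. A term vanishes when every true gap is at most $C$ times the proxy gap, in the spirit of the calibration inequalities of Bartlett et al. (2006). A proxy with zero misalignment can be a very poor predictor of the reward.

**Arbitrary uses of the signals.** Some signals are useful without being proxies. For example, a costly survey may reveal which of two other actions is better. To cover such cases, we also compete with arbitrary algorithms for the scenario above.

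Run an algorithm $\mathcal A$ on the given problem under a *scheduler*. In each round the scheduler, knowing the problem, the past and the next action of $\mathcal A$, either lets $\mathcal A$ play that action or makes it wait. The algorithm does not notice the waiting, and receives each reward after $D$ further moves of its own. Its *interrupted regret* $\overline{\mathcal R}(\mathcal A)$ is the supremum, over randomized schedulers, of the expected sum of the gaps of its moves. In a piecewise stationary problem, all a scheduler can do is bring the change points forward adaptively and stop early.

## 3. Algorithms

Our method, NSD-Audit, is a weighted majority vote over experts that learn from the signals. The delayed rewards determine how much weight each expert gets.

**Experts and coalitions.** In round $t$, each expert $i$ announces a distribution $p^i_t$ on $[K]$. The algorithm holds a probability vector $w$ over the experts, some of which may be temporarily *dropped*. Let $\mathcal C$ start as the set of experts that are not dropped, and put
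$$
m(a)=\frac1{KT}+\sum_{i\in\mathcal C}w(i)\,p^i_t(a).
$$
While some $i\in\mathcal C$ has $\sum_ap^i_t(a)/m(a)>K\lambda$, remove it and recompute $m$. The final set is the *coalition* $\mathcal C_t$. We set $p_t=m/\|m\|_1$ and draw a default action $a_t\sim p_t$.

Let $c^i_t=\mathbb 1\{i\in\mathcal C_t\}$. The *charge* of expert $i$ in round $t$ is $c^i_t\langle p^i_t,\Delta_t\rangle$. Thus an expert answers for its advice only in rounds where its actions are explored enough. We give the algorithm itself the index $0$, with $p^0_t=p_t$ and $c^0_t=1$.

**The audit.** Time is divided into epochs. Consider an epoch of at most $n\le T$ rounds, numbered from $1$. A *scale* is a pair $s=(\ell,g)$ of powers of two with $1\le g\le\ell\le n$ and $g^2\ge32\lambda^3K\ell$. It looks for a charge of order $g$ accumulated in $\ell$ rounds. There are at most $\lambda^2$ scales. Put
$$
\sigma_s=\frac{16\lambda\ell}{g^2}\le\frac1{2K\lambda^2},\qquad q_s=\min\Big\{1,\frac{g^2}{Kn}\Big\}.
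$$
The *windows* of scale $s$ are the intervals $\{k\ell+1,\dots,(k+1)\ell\}\subseteq[n]$. Each is *selected* with probability $q_s$, independently across windows and scales. A *probe* is a triple $(s,I,b)$, where $I$ is a window of scale $s$ and $b\in[K]$.

In every round we draw an independent label $U_t$. It equals $0$ with probability $1/2$, equals each pair $(s,b)$ with probability $\sigma_s$, and is void otherwise. If $U_t=(s,b)$ and a probe $(s,I,b)$ is running in round $t$, we play $A_t=b$. In all other cases we play $A_t=a_t$.

Rounds with $U_t=0$ are *regular*. Experts may use their own randomness, the past values of $\mathcal C_t$ and $p_t$, and the actions and feedback observed so far in regular rounds.

To say when a probe runs, imagine that an outcome is drawn for every action in every round, with reward $R_t(a)$. Define
$$
Y^i_t(s,b)=c^i_t\left(\mathbb 1\{U_t=(s,b)\}\frac{R_t(b)}{\sigma_s}-\mathbb 1\{U_t=0\}\frac{2p^i_t(a_t)R_t(a_t)}{p_t(a_t)}\right).
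$$

- The probe $(s,I,b)$ *retires* at the first $u\in I$ with $\sum_{t\in I,\,t\le u}Y^0_t(s,b)<-g$.
- It is *running* in round $t\in I$ if its window is selected and it did not retire at a time $u<t-D$.
- The window $I$ of scale $s$ *flags* expert $i$ if some probe $(s,I,b)$ never retires and has $\sum_{t\in I}Y^i_t(s,b)\ge2g$.

Let $Z^i_v(s)$ count the selected windows of scale $s$ that lie in $[v]$ and flag $i$. With $\lambda_s=\lambda\mathbb 1\{q_s<1\}$, the estimated charge is
$$
\hat G^i_v=\max_s\frac{g}{2q_s}\big(Z^i_v(s)-\lambda_s\big)^+ .
$$
We set $\hat G^i_v=0$ if $v\le0$ or there are no scales. A probe of a selected window runs at least until it retires, so every reward needed here is observed. Hence $\hat G^i_v$ is known at the end of round $v+D$.

> **Algorithm 1: NSD-Audit**
>
> **Input:** $K$, $T$, $D$ and a finite set of experts with prior $\pi$.
>
> **Initialization:** Add $K$ constant experts, one for each action. Let $\bar\pi$ give them mass $1/(2K)$ each and equal $\pi/2$ on the others. Set $w=\bar\pi$.
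>
> **For** phases $J=1,2,4,\dots$, set $n=\lceil T/J\rceil$ and $\beta=D+\sqrt{Kn}$, and run epochs until $J$ of them have failed:
>
> 1. Reinstate all dropped experts and start a fresh audit.
> 2. In rounds $t=1,\dots,n$ of the epoch, form the coalition and play as above. At the end of round $t$, drop every expert with $\hat G^i_{t-D}\ge\beta$.
> 3. As soon as the dropped experts have weight above $1/2$, the epoch *fails* and ends. Halve their weights, normalize to get $w'$, and set $w=\frac78w'+\frac18\bar\pi$.

The experts themselves are never restarted, and play stops after $T$ rounds.

## 4. Analysis

### 4.1 Warm-up: Analysis of a single epoch

Condition on everything drawn before an epoch. Let $\tau\le n$ be its random length, and let $L'$ be the number of runs of $(a^*_t)$ that meet it. Write $G^i_v=\sum_{t\le v}c^i_t\langle p^i_t,\Delta_t\rangle$.

**Theorem 1 (Audit).** *For each expert $i$, with probability at least $1-T^{-5}$,*
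$$
\hat G^i_v\le G^i_v\le24\lambda^2\hat G^i_v+66\lambda^3\sqrt{KL'n}\qquad\text{for all }v\le\tau. \tag{2}
$$
*The extra regret caused by the probes satisfies*
$$
\mathbb E\sum_{t\le\tau}\big(\Delta_t(A_t)-\langle p_t,\Delta_t\rangle\big)\le16\lambda^3\big(2\sqrt{Kn}+D+1\big)+1. \tag{3}
$$

Appendix A contains the proof, which rests on two observations. First, a bad probe keeps running for $D$ rounds after it retires, but only at its own rate $\sigma_s$. The rates of all selected probes of a scale sum to at most $16\lambda$ in expectation, so the overrun costs $O(\lambda D)$ per scale. Second, such a sparse audit can overlook about $Kn/g^2$ windows of charge $g$. Only about $L'$ windows are needed to cover the optimal sequence, and $\min\{Kn/g,\,L'g\}\le\sqrt{KL'n}$.

### 4.2 Main Results

For a sequence of experts $\mathbf i=(i_1,\dots,i_T)$, let $G(\mathbf i)$ be the sum over all rounds $t$ of the charge of $i_t$.

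**Theorem 2 (Oracle inequality).** *For every problem and every fixed sequence of experts $\mathbf i$, NSD-Audit satisfies*
$$
\mathcal R(T)=O\Big(\lambda^4\Big[\sqrt{KLT}+\min\big\{LD,\ \mathbb E\,G(\mathbf i)+D\Lambda_\pi(\mathbf i)\big\}\Big]\Big).
$$

Appendix B proves this by treating each failed epoch as one mistake of a weighted majority vote. Two choices of experts, described in Appendix C, give our main upper bounds.

**Theorem 3 (Unvalidated proxies).** *Let $\pi$ be a prior on a finite family of proxies. There are experts with which NSD-Audit satisfies, on every problem,*
$$
\mathcal R(T)=O\Big(\lambda^5\Big[\sqrt{KLT}+\min\Big\{LD,\ \inf_{\mathbf f,\,C>0}\big(C\sqrt{KLT}+\mathcal E(\mathbf f,C)+D\Lambda_\pi(\mathbf f)\big)\Big\}\Big]\Big).
$$

**Theorem 4 (Arbitrary algorithms).** *Let $\pi$ be a prior on algorithms $\mathcal A_1,\dots,\mathcal A_N$. There are experts with which NSD-Audit satisfies, on every problem,*
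$$
\mathcal R(T)=O\Big(\lambda^5\Big[\sqrt{KLT}+\min\Big\{LD,\ \min_i\Big(K\,\overline{\mathcal R}(\mathcal A_i)+D\log\frac8{\pi(i)}\Big)\Big\}\Big]\Big).
$$

**Lower bounds.** With a uniform prior and a fixed comparator, both results are optimal up to powers of $\lambda$. This holds even for learners that know all the parameters. For $L\in[T]$ and $N\ge2$, put
$$
\Psi(V)=\min\Big\{T,\ \sqrt{KLT}+\min\{LD,\ V+D\log N\}\Big\}.
$$

**Theorem 5.**

*(a) Let $C\ge1$ and $E\ge0$. There is a family of at most $N$ proxies with the following property. Every learner has regret $\Omega\big(\Psi(C\sqrt{KLT}+E)\big)$ on some problem that has at most $L$ stationary segments and on which a single proxy $f$ of the family has $\mathcal E(f,C)\le E$.*

*(b) Let $V\ge\sqrt{KLT}$ and $\log N\ge\lambda^2$. There is a family of at most $N$ algorithms with the following property. Every learner has regret $\Omega\big(\Psi(KV)/\lambda\big)$ on some problem that has at most $L$ stationary segments and on which one of the algorithms has interrupted regret at most $V$.*

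The proof is in Appendix D. The factor $K$ in part (b) comes from a problem in which the best action is the parity of the signals of a few unknown actions.

### 4.3 Discussion

**The factored model and its violations.** Suppose there are $S$ signals, with laws $P_t(a)$. Take as proxies the grid $\{0,1/T,\dots,1\}^S$, with the uniform prior. Rounding a vector $\theta\in[0,1]^S$ down to the grid adds at most $C$ to its misalignment. In the factored model $\rho_t(a)=P_t(a)^\top\theta$, Theorem 3 therefore gives
$$
\tilde O\big(\sqrt{KLT}+D\min\{L,S\}\big).
$$
For constant $S$, this is the rate conjectured by Vernade et al. (2020).

The same bound holds if $\rho_t(a)=\kappa_tP_t(a)^\top\theta+b_t$ for arbitrary $\kappa_t\in[0,1]$ and offsets $b_t$. Here the map from signals to rewards may change in every round, as it does when conversion rates are seasonal.

Vernade et al. also tested a mixture in which, with probability $\alpha$, the signal is uniform and the reward is unrelated to it. Suppose mixing preserves the best action, and the other actions have unmixed gaps at least $\Delta_{\min}$. Then $\theta$ has zero misalignment for
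$$
C=1+\frac{\alpha}{(1-\alpha)\Delta_{\min}},
$$
so delay and non-stationarity stay separated for every $\alpha<1$. When mixing changes the best action, their algorithm was observed to diverge. NSD-Audit still has regret $\tilde O(\sqrt{KLT}+LD)$.

**Rich and changing proxies.** The size of the signal space does not enter our bounds. After discretization, a bounded Lipschitz family of proxies with $d$ parameters has delay cost $\tilde O(dD)$. If the right proxy changes $k$ times, the cost is $\tilde O((k+1)dD)$, and the learner need not know $k$.

**Arbitrary signal models.** Call any set of stationary problems a *model*. Suppose each of $N$ models has an algorithm with regret at most $V$ against an opponent who moves within that model at most $\Gamma$ times, at moments chosen after seeing the next action. Now take any problem that stays in one of these models and changes at most $\Gamma$ times. Without knowing the model, Theorem 4 gives regret
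$$
\tilde O\big(KV+\sqrt{K(\Gamma+1)T}+D\log N\big).
$$
So if a model separates delay from non-stationarity when it is known, it also does so when it has to be found among $N$ candidates.

**Limitations.** The comparator's error is multiplied by a polylogarithmic factor, which we have not optimized. The running time is polynomial in the number of experts, hence exponential in $S$ for the grid above. The audit also needs the problem to be fixed in advance; see Marinov and Zimmert (2021) for the obstacles that adaptive opponents create.

## 5. Other Related Work

Bar-On and Mansour (2024) use one given stream of early reward estimates, and bound static regret in terms of its numerical error. McDonald et al. (2023) combine progressive feedback through a Bayesian model fitted to past data. Neither selects among proxies while the best action changes.

Randomized checks at many time scales are the standard way to adapt to an unknown number of changes without delay (Auer et al., 2019; Wei and Luo, 2021; Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023). The closest construction to our audit is that of Zhang (2026). It tests actions against a main learner on dyadic intervals, in separate rounds, and doubles a parameter when the tests succeed. Our audit adds a delay cost that is independent of $L$, and two-sided estimates for each of many experts.

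Bandit algorithms have been combined without delay by Agarwal et al. (2017), and by Luo et al. (2022) with logarithmic dependence on their number under conditions on the loss estimators. The coverage quantity $\sum_ap^i_t(a)/p_t(a)$ appears in the latter work and in Agarwal et al. (2014). We enforce it by a form of outlier removal (Dunagan and Vempala, 2004). Letting an algorithm wait on a pending action follows Joulani et al. (2013) and Mandel et al. (2015). The weight update is due to Littlestone and Warmuth (1994) and Herbster and Warmuth (1998).

## 6. Conclusions

Intermediate observations can separate delay from non-stationarity even when they are not valid surrogates and no proxy has been checked in advance. We determined the minimax regret of this problem up to logarithmic factors, both for proxy metrics and for arbitrary signal-based algorithms. It remains open whether linear proxies can be handled in time polynomial in their dimension, and whether the audit extends to large classes of contextual policies.

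## A. Proof of Theorem 1

Fix an expert $i$. For $t>\tau$, set $c^j_t=0$ for every $j$, including $j=0$. Note that retirement and flags are defined for all windows, whether selected or not.

**Step 1: Concentration within windows.** Let $\mathbb E_t$ denote expectation given all selections, everything drawn before round $t$ (observed or not), and the announcements of round $t$. For $j\in\{0,i\}$,
$$
y^j_t(b):=\mathbb E_tY^j_t(s,b)=c^j_t\big(\rho_t(b)-\langle p^j_t,\rho_t\rangle\big).
$$
Since $\|m\|_1\le2$, the construction of the coalition gives
$$
\sum_a\frac{p^j_t(a)}{p_t(a)}\le2K\lambda\qquad\text{whenever }c^j_t=1. \tag{4}
$$
Also $4K\lambda\le1/\sigma_s$. Hence $Y^j_t(s,b)$ is a difference of two variables in $[0,1/\sigma_s]$, each of mean at most one, and at most one of them is nonzero. Its conditional variance is therefore at most $2/\sigma_s$, and so is $|Y^j_t(s,b)-y^j_t(b)|$.

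We use Freedman's (1975) inequality. It says that a martingale with increments bounded by $h$ and total conditional variance at most $W$ exceeds $\sqrt{2W\lambda}+2h\lambda/3$ in absolute value with probability at most $2e^{-\lambda}$. On a prefix of a window we may take $W=g^2/(8\lambda)$ and, since $g\le\ell$, $h=g/(8\lambda)$. The threshold is then below $g$. There are at most $2T^4$ choices of $j$, scale, action and prefix. So with probability at least $1-4T^4e^{-\lambda}$,
$$
\Big|\sum_{t\in I,\,t\le u}\big(Y^j_t(s,b)-y^j_t(b)\big)\Big|\le g \tag{5}
$$
for all probes $(s,I,b)$, all $u\in I$ and $j\in\{0,i\}$.

**Step 2: Concentration over selections.** Fix a scale $s$. Let $\alpha_k$ indicate that its $k$-th window is selected, and let $\phi_k$ indicate that this window flags $i$.

Experts see actions and feedback only from regular rounds, where the probes do not affect the action. The algorithm's choice of $c^j_t$ and $p_t$ uses the audit only through estimates $\hat G_v$ with $v<t$. By induction on $t$, the variables $c^j_t$, $p^j_t$, $a_t$ and $Y^j_t$, for all $j$, depend on the selections only through windows that end before $t$. Thus $\alpha_k$ is independent of $(\alpha_1,\dots,\alpha_{k-1},\phi_1,\dots,\phi_k)$.

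We have $\mathbb Ee^{\alpha_k}\le e^{2q_s}$ and $\mathbb Ee^{-\alpha_k}\le e^{-q_s/2}$. Hence the exponentials of the partial sums of $\phi_k(\alpha_k-2q_s)$, and of $\phi_k(q_s/2-\alpha_k)$, are supermartingales. Let $\Phi_v(s)$ count all windows of scale $s$ in $[v]$ that flag $i$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-2T^2e^{-\lambda}$,
$$
\tfrac12q_s\Phi_v(s)-\lambda_s\le Z^i_v(s)\le2q_s\Phi_v(s)+\lambda_s\qquad\text{for all }s,v. \tag{6}
$$
For $q_s=1$ this is immediate, because $Z^i_v(s)=\Phi_v(s)$.

The total failure probability in (5) and (6) is at most $6T^4e^{-\lambda}\le T^{-5}$. We assume both in the next two steps.

**Step 3: The estimate is never too large.** The quantity $y^i_t(b)$ is at most the charge of $i$ in round $t$. By (5), a window that flags $i$ therefore carries a charge of at least $g$. Charges are nonnegative and the windows of a scale are disjoint, so $g\Phi_v(s)\le G^i_v$. The right side of (6) now gives $\hat G^i_v\le G^i_v$.

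**Step 4: The estimate is large enough.** The left side of (6) gives
$$
g\Phi_v(s)\le\frac{2g}{q_s}\big(Z^i_v(s)-\lambda_s\big)+\frac{4g\lambda_s}{q_s}\le4\hat G^i_v+\frac{4\lambda Kn}{g}. \tag{7}
$$
Partition $[v]$ into $P\le2\lambda L'$ dyadic intervals, on each of which $a^*_t$ is constant. Consider such a piece $I$, of length $\ell$, and let $x$ be the charge of $i$ on it. Call the piece *light* if $x<34\lambda^{3/2}\sqrt{K\ell}$. By Cauchy–Schwarz, the light pieces carry at most $34\lambda^{3/2}\sqrt{KPn}$ in total.

For any other piece, let $g$ be the power of two with $3g\le x<6g$. Then $g\le\ell$ and $g^2>32\lambda^3K\ell$. So $s=(\ell,g)$ is a scale and $I$ is one of its windows. Let $b$ be the optimal action on $I$. Since $y^0_t(b)\ge0$, (5) shows that the probe $(s,I,b)$ never retires. It also gives $\sum_{t\in I}Y^i_t(s,b)\ge x-g\ge2g$. Thus $I$ flags $i$.

By (7), the pieces assigned to the scale $s$ carry at most
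$$
6g\min\{P,\Phi_v(s)\}\le24\hat G^i_v+6\min\Big\{gP,\frac{4\lambda Kn}g\Big\}\le24\hat G^i_v+12\sqrt{\lambda KPn}.
$$
Summing over at most $\lambda^2$ scales, adding the light pieces and using $P\le2\lambda L'$ proves (2).

**Step 5: The cost.** The conditional expected excess regret in round $t\le\tau$ is $-\sum\sigma_sy^0_t(b)$, where the sum is over the running probes. It is at most one.

Assume (5). Over the rounds of its window strictly before retirement, a probe has $-\sum y^0_t(b)\le2g$. It runs for at most $D+1$ further rounds. Hence each probe of a selected window contributes at most $\sigma_s(2g+D+1)$.

The expected number of such probes of scale $s$ is at most $q_sKn/\ell$, and
$$
\sigma_sq_s\frac{Kn}{\ell}\,(2g+D+1)=16\lambda\min\Big\{1,\frac{Kn}{g^2}\Big\}(2g+D+1)\le16\lambda\big(2\sqrt{Kn}+D+1\big).
$$
Sum this over the scales. The failure of (5) adds at most $T\cdot T^{-5}\le1$, which proves (3). ∎

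## B. Proof of Theorem 2

**Step 1: Coalitions are large.** While an epoch lasts, the experts that are not dropped have weight at least $1/2$. During the formation of a coalition, consider the potential $\sum_a\log(KT\,m(a))$. It is nonnegative, and at most $K\log(T+1)$ by Jensen's inequality. Removing expert $i$ lowers it by at least
$$
\sum_a\frac{w(i)p^i_t(a)}{m(a)}\ge w(i)K\lambda.
$$
The removed weight is thus at most $\log(T+1)/\lambda\le1/4$. Hence $\|m\|_1\ge1/4$, and
$$
\langle p_t,\Delta_t\rangle\le\frac4T+4\sum_iw(i)\,c^i_t\langle p^i_t,\Delta_t\rangle. \tag{8}
$$

**Step 2: Regret in an epoch.** Let $t$ be the last round of the epoch in which expert $i$ is in the coalition. If there is no such round, its charge is zero. Otherwise $i$ had not been dropped before round $t$, so $\hat G^i_{t-1-D}<\beta$. On the event in (2),
$$
G^i_\tau\le24\lambda^2\beta+66\lambda^3\sqrt{KL'n}+D+1 .
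$$
The complementary event adds at most $T^{-4}$ to $\mathbb EG^i_\tau$.

The weights are fixed during the epoch, so we can average these expectations with respect to $w$. No union bound over the experts is needed. With (8) and (3), the conditional expected regret of the epoch is $O\big(\lambda^3\,\mathbb E[D+\sqrt{KL'n}]\big)$.

**Step 3: Summing over epochs.** Let $B(J)=JD+\sqrt{KTJ}$, so that $\sqrt2B(J)\le B(2J)\le2B(J)$.

Phase $J$ is preceded by at least $J-1$ rounds. Hence $J\le T$ and $Jn\le2T$. The phase has at most $J$ failed epochs and at most $\lceil T/n\rceil\le J$ others, so their values of $L'$ sum to at most $L+2J$. By Cauchy–Schwarz,
$$
\sum_{\text{epochs of phase }J}\big(D+\sqrt{KL'n}\big)\le2JD+2\sqrt{KT(L+2J)}\le3B(J)+2\sqrt{KLT}.
$$
There are at most $\lambda$ phases. If $J^*$ is the last one, then
$$
\mathcal R(T)=O\big(\lambda^3\,\mathbb EB(J^*)+\lambda^4\sqrt{KLT}\big). \tag{9}
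$$

**Step 4: Counting failures.** Fix a sequence $\mathbf i$, which may use the constant experts. Write $\Lambda=\Lambda_{\bar\pi}(\mathbf i)$ and $G=G(\mathbf i)$. With probability at least $1-T^{-4}$, (2) holds in every epoch for the expert that $\mathbf i$ uses at the start of that epoch. Assume this event, and consider a phase $J$ that is completed.

At a failure, halving leaves a total weight below $3/4$. So $w(i)$ is multiplied by at least $7/6$ if $i$ is not dropped, and by at least $7/12$ if it is. The weights change only at failures, and always satisfy $\bar\pi(i)/8\le w(i)\le1$.

Take a run of $\mathbf i$ with value $i$. Suppose it contains $F$ failed epochs of the phase, and $i$ is dropped in $F'$ of them. Then $(7/6)^F2^{-F'}\le8/\bar\pi(i)$, which gives
$$
F\le6.5\log\frac{8}{\bar\pi(i)}+5F'.
$$
By (2), each of these $F'$ epochs contributes at least $\beta$ to $G$. The epochs that lie in no single run are fewer than the runs, so there are at most $\Lambda/2$ of them. Summing over the runs gives
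$$
J\le7\Lambda+5G/\beta .
$$
Thus either $J\le14\Lambda$ or $B(J)\le J\beta\le10G$.

If $J^*>1$, then phase $J^*/2$ was completed, so $B(J^*)\le2B(14\Lambda)+20G$. The same bound is trivial for $J^*=1$. On the exceptional event we use $B(J^*)\le2T^2$. By (9),
$$
\mathcal R(T)=O\Big(\lambda^3\big(\mathbb EG+D\Lambda+\sqrt{KT\Lambda}\big)+\lambda^4\sqrt{KLT}\Big). \tag{10}
$$

**Step 5: Conclusion.** The sequence of constant experts $(a^*_t)$ has $G=0$ and $\Lambda=L\log(16K)\le\lambda L$. For it, (10) gives $O(\lambda^4(\sqrt{KLT}+LD))$. This proves the theorem whenever the minimum in its statement is $LD$.

In the other case, $\Lambda_\pi(\mathbf i)<L$. Then $\Lambda_{\bar\pi}(\mathbf i)\le2\Lambda_\pi(\mathbf i)\le2L$, and (10) applied to $\mathbf i$ gives the claim. ∎

## C. Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

Use one expert $i=(f,\eta)$ for each proxy $f$ and each $\eta\in\{1,\frac12,\dots,2^{-\lambda}\}$, with prior $\pi(f)/(\lambda+1)$. It runs a version of Exp3.S (Auer et al., 2002) on the proxy, in the rounds where it belongs to the coalition. It starts from the uniform distribution and sets
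$$
x_t(a)=c^i_t\,\mathbb 1\{U_t=0,\,a_t=a\}\frac{2(1-f(a,S_t))}{p_t(a)},
$$
$$
p^i_{t+1}(a)=\Big(1-\frac1T\Big)\frac{p^i_t(a)e^{-\eta x_t(a)}}{\langle p^i_t,e^{-\eta x_t}\rangle}+\frac1{KT}.
$$
Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, every action $b$ satisfies
$$
\log\frac{p^i_{t+1}(b)}{p^i_t(b)}\ge-\frac2T+\eta\big(\langle p^i_t,x_t\rangle-x_t(b)\big)-\frac{\eta^2}2\langle p^i_t,x_t^2\rangle .
$$
We have $\mathbb E_tx_t(a)=c^i_t(1-\rho^f_t(a))$, and (4) gives $\mathbb E_t\langle p^i_t,x_t^2\rangle\le4K\lambda$. Sum over any fixed interval $I$, using $p^i_t(b)\ge1/(KT)$ and $\log(KT)+2\le\lambda$. This yields
$$
\mathbb E\sum_{t\in I}c^i_t\big(\rho^f_t(b)-\langle p^i_t,\rho^f_t\rangle\big)\le\frac\lambda\eta+2\eta K\lambda|I|. \tag{11}
$$

Now fix $\mathbf f$ and $C$. If $\mathbf f$ has more than $L$ runs, then $D\Lambda_\pi(\mathbf f)\ge LD$, and the $LD$ bound of Theorem 2 suffices. Otherwise split $[T]$ into at most $2L$ intervals on which both $f_t$ and $a^*_t$ are constant.

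Choose $\eta$ from the grid with $\frac12\sqrt{L/(KT)}\le\eta\le\sqrt{L/(KT)}$, and let $i_t=(f_t,\eta)$. Apply (11) on each interval with $b=a^*_t$. The terms of the misalignment are nonnegative, so
$$
\mathbb EG(\mathbf i)\le\mathcal E(\mathbf f,C)+C\lambda\Big(\frac{2L}\eta+2\eta KT\Big)\le\mathcal E(\mathbf f,C)+6C\lambda\sqrt{KLT}.
$$
The description length of $\mathbf i$ is at most $\lambda\Lambda_\pi(\mathbf f)$. Theorem 2 completes the proof. ∎

### C.2 Proof of Theorem 4

Expert $i$ announces the point mass on the next action of $\mathcal A_i$. It lets $\mathcal A_i$ move in round $t$ exactly when $i\in\mathcal C_t$, $U_t=0$ and $a_t$ is that action. It passes on the signal at once, and the reward after $D$ further moves of $\mathcal A_i$. At least $D$ rounds have passed by then, so the reward is available.

The decision to move is made before the outcome of the round is drawn. It therefore defines a randomized scheduler. By (4), if $i\in\mathcal C_t$, the algorithm moves with conditional probability at least $1/(4K\lambda)$. Consequently
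$$
\mathbb EG(i,\dots,i)\le4K\lambda\,\overline{\mathcal R}(\mathcal A_i),
$$
and Theorem 2 applies. ∎

## D. Proof of Theorem 5

Let $M=\min\{T,LD\}$. We have
$$
\Psi(V_1+V_2)\le\min\{T,\sqrt{KLT}\}+\min\{M,D\log N\}+\min\{M,V_1\}+\min\{M,V_2\}.
$$
It suffices to force each term separately and then use the construction for the largest. Part (a) uses Steps 1–4, and part (b) uses Steps 1–3 and 5. Each step bounds the average regret on a random problem, so some fixed problem is at least as hard.

**Step 1: The term $\min\{T,\sqrt{KLT}\}$.** Take $L$ segments of length $\ell=\lfloor T/L\rfloor$, extending the last one to round $T$. In each, an independent uniformly chosen action has Bernoulli rewards with mean $\frac12+\epsilon$, where $\epsilon=\frac14\min\{1,\sqrt{K/\ell}\}$. The other actions have mean $\frac12$.

Even without delay, each segment costs $\Omega(\min\{\ell,\sqrt{K\ell}\})$ (Auer et al., 2002, proof of Theorem 5.1). Let the signal equal the reward. Used as a proxy, it has zero misalignment for every $C\ge1$. Every algorithm has interrupted regret at most $\epsilon T\le\sqrt{KLT}$.

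**Step 2: The term $\min\{M,D\log N\}$.** Let $k=\min\{L,\lfloor T/D\rfloor,\lfloor\log_2N\rfloor\}$. Take $k$ segments of length $D$, extending the last one to round $T$. Draw $z$ uniformly from $\{1,2\}^k$. In segment $j$ the signal is $j$, action $z_j$ pays $1$, and the others pay $0$.

During the first $D$ rounds of segment $j$, the learner has no information about $z_j$. Its regret is therefore at least $kD/2$.

Among the $2^k$ proxies $f_z(a,j)=\mathbb 1\{a=z_j\}$, the correct one has zero misalignment. Among the $2^k$ algorithms that play $z_j$ for the last signal $j$ they saw, the correct one has interrupted regret at most $k\le\sqrt{KLT}$.

If $L\le2$, this step already forces $\Omega(M)$. So assume $L\ge3$ from now on.

**Step 3: The term $\min\{M,x\}$ for $x=E$ or $x=V$.** This adapts the signal-agnostic bound of Vernade et al. (2020). Let $k=\min\{L-1,\lfloor T/D\rfloor\}$, so that $kD\ge M/2$. Take $k$ *blocks* of length $D$, followed by a segment in which all rewards are zero.

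Signals are constant. In each block, an independent uniform action in $\{1,2\}$ pays $\gamma=\min\{1,x/(kD)\}$, and the others pay $0$. The regret is at least $\gamma kD/2\ge\min\{M,x\}/4$. The misalignment of a constant proxy and the interrupted regret of any algorithm are both at most $\gamma kD\le x$.

**Step 4: The term $\min\{M,C\sqrt{KLT}\}$.** We plant short changes, as in Garivier and Moulines (2011). Rewards are deterministic. By default, action $1$ pays $1/4$ and the others pay $0$. The signal is Bernoulli with mean $\frac14+\rho_t(a)/C$, so it has zero misalignment as a proxy.

Take $\lfloor L/3\rfloor$ periods of length $\ell=\lfloor T/\lfloor L/3\rfloor\rfloor\ge T/L$, and let
$$
h=\min\big\{D,\ \ell,\ \lfloor C\sqrt{K\ell}/4\rfloor\big\}.
$$
If $h=0$, then $T<8L$ and Step 1 gives $\Omega(T)$. So assume $h\ge1$.

A *cell* of a period consists of one of $\lfloor\ell/h\rfloor$ disjoint intervals of length $h$ and an action other than $1$. There are at least $\max\{1,K\ell/(4h)\}$ cells. Independently in each period, with probability $1/2$, we pick a uniform cell and raise its reward to $1/2$. The problem has at most $L$ stationary segments.

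Condition on the history before a period. Let $\mathbb E_0$ refer to the case where no cell is raised, and $\mathbb E_z$ to the case where cell $z$ is raised. Let $N_z\le h$ count the plays in $z$.

If $\sum_z\mathbb E_0N_z\ge h/4$, the regret under $\mathbb E_0$ is at least $h/16$. Otherwise, the average of $\mathbb E_0N_z$ over the cells is at most
$$
\min\{h/4,\ h^2/(K\ell)\}\le\min\{h/4,\ C^2/16\}.
$$
Since $h\le D$, only signals distinguish the two cases until the interval of $z$ ends. Each play in $z$ adds a Bernoulli divergence $\mathrm{kl}(\frac14,\frac14+\frac1{2C})\le\frac4{3C^2}$. So the average divergence is at most $1/12$.

By the inequalities of Pinsker and Jensen, the average of $\mathbb E_zN_z$ is at most $h/4+h/\sqrt{24}\le h/2$. The average regret under $\mathbb E_z$ is then at least $h/8$.

Each period thus costs at least $h/32$. The total is $\Omega(Lh)=\Omega(\min\{M,C\sqrt{KLT}\})$, which completes part (a).

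**Step 5: The term $\min\{M,KV\}/\lambda$.** If $K<4\lambda$, Step 3 with $x=V$ suffices. If $D<K$, then $M\le\min\{T,\sqrt{KLT}\}$ and Step 1 suffices. So assume $4\lambda\le K\le D$.

Use the $k$ blocks and the final zero segment of Step 3, now with
$$
\gamma=\min\Big\{1,\frac{KV}{9\lambda kD}\Big\}.
$$
Draw a uniform set $H\subseteq\{3,\dots,K\}$ of size $\lambda$. There are at most $K^\lambda\le N$ such sets.

In each block, draw independent fair bits $x_3,\dots,x_K$. The action $1+\bigoplus_{a\in H}x_a$ pays $\gamma$, and all others pay $0$. Every signal shows the index of the current segment. In a block, playing $a\ge3$ also reveals $x_a$ with probability $\epsilon=K/(8D)$.

Let $\mathcal A_H$ forget all bits whenever it sees a new index. It then plays the actions of $H$ until their bits are revealed, and afterwards plays the indicated action. Under any scheduler, in each block it makes at most one move before seeing the new index, and at most $\lambda/\epsilon$ moves in expectation to read the bits. For the true $H$, therefore,
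$$
\overline{\mathcal R}(\mathcal A_H)\le\gamma k\Big(1+\frac{8\lambda D}K\Big)\le\frac{9\gamma\lambda kD}K\le V .
$$

Now fix any learner. Its *transcript* lists the actions, the signals and the paying action of each block. Let $\mathbb P_H$ be the law of the transcript given $H$. Let $\mathbb P_0$ be its law when the paying actions are instead uniform in $\{1,2\}$, independently of each other and of the bits. No reward from a block arrives during that block, so the regret under $\mathbb P_0$ is at least $\gamma kD/2$.

Any collection of bits that omits a member of $H$ is independent of the parity over $H$. So a transcript in which no block reveals all the bits of $H$ has the same probability under $\mathbb P_H$ and $\mathbb P_0$. Their total variation distance is therefore at most the $\mathbb P_0$-probability that some block reveals all these bits.

The law $\mathbb P_0$ does not depend on $H$, and the number of bits revealed in a block is at most a $\mathrm{Binomial}(D,\epsilon)$ variable. Averaged over $H$, the distance is thus at most
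$$
k\,\frac{\binom D\lambda\epsilon^\lambda}{\binom{K-2}\lambda}\le k\,\frac{(K/8)^\lambda}{(K/2)^\lambda}=k\,4^{-\lambda}\le\frac14 .
$$
The sum of the gaps is a function of the transcript with values in $[0,\gamma kD]$. Hence the average regret under $\mathbb P_H$ is at least $\gamma kD/4=\Omega(\min\{M,KV/\lambda\})$. This completes part (b). ∎
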